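\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{A Note on the Additive Inapproximability of\\ Modularity Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modularity clustering asks for a partition of the vertices of a graph
that maximizes the fraction of edges inside clusters, minus the
fraction expected if edges were placed at random according to the
degrees. The optimum $Q^*$ lies in $[0,1]$ and can be approximated
within additive error $0.42084$. It has been open whether any constant
additive error is $\mathcal{NP}$-hard to achieve. We show that error
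$1/2000$ is, even on simple unweighted regular graphs of constant
degree. Under the Small-Set Expansion Hypothesis the constant rises to
$0.22$, and the best modularity that can be found efficiently when
$Q^*\ge 1-\epsilon$ is $1-\Theta(\sqrt{\epsilon\log(1/\epsilon)})$. On
the positive side, if no vertex meets a constant fraction of the
edges, then modularity $Q^*/(1+\pi)-\epsilon$ can be reached in
randomized polynomial time for every fixed $\epsilon>0$. For graphs of
any fixed maximum degree $\Delta$ this gives approximation factor
$4.15$, improving upon the factor $O(\log\Delta)$ of DasGupta and
Desai \cite{DD} for regular graphs.\footnote{An algorithm has additive
error $\epsilon$ if it returns a clustering of modularity at least
$Q^*-\epsilon$, and factor $\alpha\ge1$ if it returns one of
modularity at least $Q^*/\alpha$. The guarantees of our randomized
algorithms are stated in expectation.}
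\end{abstract}

\section{Introduction}

Newman and Girvan \cite{NG} proposed modularity as a score for
divisions of a network into communities, and it has become one of the
most widely used objectives in graph clustering. A partition earns the
fraction of edges that it keeps inside clusters, and pays for each
cluster the square of that cluster's share of the total degree. The
number of clusters is not prescribed. Brandes {\it et al.}
\cite{Brandes} proved that finding the optimum $Q^*$ is
$\mathcal{NP}$-hard.

Both multiplicative and additive approximations have been studied.
DasGupta and Desai \cite{DD} proved APX-hardness on dense graphs and
gave an $O(\log\Delta)$-approximation for sparse $\Delta$-regular
graphs. Dinh, Li and Thai \cite{DLT} ruled out every constant factor on
general graphs. These hardness results concern instances whose
modularity tends to zero. They leave open the possibility of an
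additive approximation scheme, which would find a nearly optimal
clustering of every graph that has noticeable community structure.

For additive error, Dinh {\it et al.} \cite{DLT} gave a semidefinite
programming algorithm with error about $0.47$, and Kawase, Matsui and
Miyauchi \cite{KMM} lowered this to $0.42084$. See also
Garc\'{\i}a-Soriano and Miyauchi \cite{GM} for a recent, sharper
analysis of semidefinite rounding for clustering problems. Kawase
{\it et al.}, following Dinh {\it et al.}, asked whether there is a
constant $\epsilon>0$ for which additive error $\epsilon$ is
$\mathcal{NP}$-hard. To our knowledge the question has remained open.

We answer it affirmatively, with $\epsilon=1/2000$, on simple regular
graphs of constant degree (Theorem \ref{thm:np}). Under the Small-Set
Expansion Hypothesis (SSEH) we raise the constant to $0.22$, which is
within a factor of two of the upper bound, and we determine the order
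of the optimal error when $Q^*$ is close to $1$ (Theorem
\ref{thm:sse}). We do not determine the exact additive threshold.
Finally, we show that on bounded-degree graphs modularity can be
approximated within a factor that does not depend on the degree
(Theorem \ref{thm:alg}).

The $\mathcal{NP}$-hardness proof spreads copies of a three-terminal
cut instance over all triples of a large set of heavy vertices. The
instance uses the gadget of Dahlhaus {\it et al.} \cite{DJPSY}, with
lighter terminal edges. Heavy substructures that pin down clusters
already appear in \cite{Brandes}. The reduction from SSEH adapts that
of Raghavendra, Steurer and Tulsiani \cite{RST} to a constant noise
rate, and uses a decoding idea from \cite{RS}; we give its analysis in
full. Our starting point is the following result, in which $\mc(G)$ is
the largest fraction of the edges of $G$ that cross a cut.

\begin{theorem}[\cite{Hastad,TSSW}]\label{thm:hastad}
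For every $\epsilon>0$, it is $\mathcal{NP}$-hard to distinguish
multigraphs with $\mc(G)\ge 17/21-\epsilon$ from multigraphs with
$\mc(G)\le 16/21+\epsilon$.
\end{theorem}

\section{Definitions and Notations}

A weighted graph $H$ is given by a symmetric matrix $A$ of nonnegative
integers, written in unary, with no zero row. A loop of weight $w$ at
$u$ contributes $2w$ to $A_{uu}$. Let $W=A/\sum_{u,v}A_{uv}$ and
$d_u=\sum_vW_{uv}$. The \emph{volume} of a vertex set $C$ is
$d(C)=\sum_{u\in C}d_u$, and $W(C,C)=\sum_{u,v\in C}W_{uv}$. We put
$$
B=W-dd^{T},\qquad \sigma(H)=\sum_u d_u^2\le\max_u d_u .
$$

\begin{definition}[Modularity]
The modularity of a clustering $\mathcal{C}$ of $H$ is
$$
Q(\mathcal{C})=\sum_{C\in\mathcal{C}}W(C,C)-\sum_{C\in\mathcal{C}}d(C)^2 .
$$
We call the first sum the coverage and the second the penalty. The
maximum of $Q$ is $Q^*(H)$. A fractional clustering $x$ gives each
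vertex $u$ a probability vector $x_u$ over a finite set of clusters,
and has value $Q(x)=\sum_{u,v}B_{uv}\langle x_u,x_v\rangle$.
\end{definition}

The next two definitions describe the reduction from
\textsc{MaxCut}.

\begin{definition}[Three-terminal graph]
Let $G$ be a multigraph with $m$ edges and no isolated vertex. The
graph $T(G)$ has terminals $1,2,3$, and each of its other vertices has
a list of two terminals. It contains every vertex of $G$, with list
$\{1,2\}$. For each edge of $G$ and each of its two orientations
$(u,v)$, it contains a path $u,a,b,v$ of three unit-weight edges, where
$a$ and $b$ are new vertices with lists $\{2,3\}$ and $\{3,1\}$. A
vertex that meets $j$ path edges is joined to each terminal on its list
by an edge of weight $j$.
\end{definition}

\noindent The path edges have total weight $6m$ and the terminal edges
have total weight $24m$.

\begin{definition}[Anchored graph]
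The graph $H_k(G)$ has $k$ vertices called anchors, each with a loop of
weight $60mk^2$. For each of the $k^3$ ordered triples of anchors, not
necessarily distinct, it contains a new copy of $T(G)$ whose three
terminals are identified with the entries of the triple.
\end{definition}

\noindent The loops carry $2/3$ of the edge weight of $H_k(G)$. The
anchors have equal volumes, with sum
$\frac23+\frac13\cdot\frac{24}{30}\cdot\frac12=\frac45$. Every other
vertex has volume at most $1/(5k^3)$. Hence $\sigma(H_k(G))\le 1/k$.

For a regular graph $G=(V,E)$ on $n$ vertices, let $P$ be its random
walk matrix. Inner products and norms of functions on $V$ refer to the
uniform probability measure.

\begin{definition}[SSEH \cite{RS}]
The Small-Set Expansion Hypothesis states that for every $\eta>0$ there
is a $\delta>0$ for which it is $\mathcal{NP}$-hard to distinguish the
following cases for a regular graph.

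\noindent{\bf Yes:} some set $S$ of size $\delta n$ has
$\langle 1_S,P1_S\rangle\ge(1-\eta)\delta$.

\noindent{\bf No:} every set $S$ of size $\delta n$ has
$\langle 1_S,P1_S\rangle\le\eta\delta$.
\end{definition}

A string $z\in\{0,1\}^R$ is \emph{$\beta$-biased} if its bits are
independent and each equals $1$ with probability $\beta$. A
\emph{$\rho$-correlated copy} $z'$ keeps each bit independently with
probability $\rho$, and otherwise draws it afresh.

\begin{definition}[Multiset graph]\label{def:multi}
Let $G=(V,E)$ be regular. Fix integers $q,R$ and rationals
$\rho,\beta,\xi\in(0,1)$. Let $\Omega=V\times[q]$; the second component
of an element is its mark. A step from $(v,j)\in\Omega$ goes, with
probability $1-\xi$, to $(v',j)$ for a random neighbor $v'$ of $v$.
Otherwise it is a jump, and goes to a uniform element of $\Omega$. For
$Y\in\Omega^R$ and $z\in\{0,1\}^R$, let $Y|z$ be the multiset
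$\{Y_i:z_i=1\}$.

The vertices of the multiset graph are these multisets. Its matrix $W$
is the law of $(Y|z,\,Y'|z')$, where $X\in\Omega^R$ is uniform, $Y$ and
$Y'$ are obtained from $X$ by independent steps in all coordinates, $z$
is $\beta$-biased and independent of these, and $z'$ is a
$\rho$-correlated copy of $z$.
\end{definition}

\noindent For fixed parameters these probabilities have a common
denominator of polynomial size, so the graph can be written down in
polynomial time.

Let $g,g'$ be standard Gaussians with correlation $\rho\in[0,1]$, and
let $\mu=\Pr\{g>t\}$. Define
$$
\Gamma_\rho(\mu)=\Pr\{g>t,\ g'>t\},\qquad
b_\rho(\mu)=\mu-\Gamma_\rho(\mu),\qquad
s(\rho)=\sup_{0<\mu\le1}\left(\frac{\Gamma_\rho(\mu)}{\mu}-\mu\right).
$$
With $a=\sqrt{(1-\rho)/(1+\rho)}$, Owen's formula \cite{Owen} reads
\begin{equation}\label{eq:owen}
b_\rho(\mu)=\frac1\pi\int_0^a\frac{e^{-t^2(1+y^2)/2}}{1+y^2}\,dy .
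\end{equation}
Differentiation gives $\Gamma_\rho'(\mu)=2\Pr\{g>at\}$. Thus
$\Gamma_\rho$ is $2$-Lipschitz, and $b_\rho$ is concave and symmetric
about $1/2$.

For $f:\{0,1\}^R\to[0,1]$, let
$\Inf_i^{\ell}(f)=\sum_{I\ni i,\,|I|\le\ell}\hat f(I)^2$, where the
Fourier coefficients are $\beta$-biased. This quantity is convex in $f$
and at most $1$, and its sum over $i$ is at most $\ell$. We need the
Majority Is Stablest theorem in the following form.

\begin{theorem}[\cite{MOO}]\label{thm:moo}
For all $\rho,\beta,\gamma\in(0,1)$ there are $\tau\in(0,1)$ and
$\ell\ge1$ such that, for every $R$, every $f:\{0,1\}^R\to[0,1]$ with
$\max_i\Inf_i^\ell(f)\le\tau$ satisfies
$\E[f(z)f(z')]\le\Gamma_\rho(\E f)+\gamma$.
\end{theorem}

\section{Main Theorems}

Both reductions produce weighted graphs, so we first show that weights,
loops and large degrees can be removed. We then analyze the two
reductions and the algorithm, and state the theorems at the end.

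\begin{lemma}\label{lem:round}
(i) For every $k$, some clustering with at most $k$ clusters has
modularity at least $Q^*-1/k$. (ii) If each vertex $u$ independently
draws its cluster from $x_u$, the expected modularity is at least
$Q(x)-\sigma(H)$.
\end{lemma}
\begin{proof}
For (i), merge the clusters of an optimal clustering by assigning each
to one of $k$ groups at random. Coverage and penalty both change in
expectation by the map $y\mapsto y+(1-y)/k$, so the expected modularity
is $(1-1/k)Q^*$. In (ii) the expectation is
$Q(x)+\sum_uB_{uu}(1-\|x_u\|^2)$, and $B_{uu}\ge-d_u^2$.
\end{proof}

Weights were removed by blowing up the vertex set in \cite{CST} for
\textsc{MaxCut}, and in \cite{Tan} for correlation clustering, where
edge-disjoint copies are laid along lines and then rounded at random.
The version below is deterministic. It controls the degrees with the
zig-zag product \cite{RVW}.

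\begin{lemma}\label{lem:simple}
For every $\epsilon>0$ there are an integer $\Delta$ and a
deterministic polynomial time algorithm that turns a weighted graph $H$
into a simple unweighted $\Delta$-regular graph $H''$ with
$$
Q^*(H)\le Q^*(H'')\le Q^*(H)+\sigma(H)+\epsilon .
$$
\end{lemma}
\begin{proof}
We use the standard fact that, for some $r=r(\epsilon)$, one can
construct in polynomial time an $r$-regular multigraph on any given
number of vertices whose walk matrix has all nontrivial eigenvalues at
most $\epsilon/4$ in absolute value. (Add loops to the expanders of
\cite[Lemma 2.1]{Dinur} and take a power.)

First we build a regular weighted graph $H'$. Its vertices are the
triples $(u,v,j)$ with $0\le j<A_{uv}$. Those with first entry $u$ form
the \emph{cloud} of $u$. Put an expander on each cloud. Let $M$ be the
walk matrix of their union, let $J$ be the matrix that averages within
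clouds, and let $\Pi$ be the permutation matrix that exchanges
$(u,v,j)$ and $(v,u,j)$. The weight matrix of $H'$ is $A'=r^2M\Pi M$.
It is symmetric and integral, with row sums $r^2$.

Given a fractional clustering $x'$ of $H'$, let $x_u$ be its average
over the cloud of $u$. The penalties of $x$ and $x'$ agree. With
respect to the uniform measure, the coverage of $x'$ is
$\langle x',M\Pi Mx'\rangle$ and that of $x$ is
$\langle x',J\Pi Jx'\rangle$. Since $\|M-J\|\le\epsilon/4$, we get
$Q(x')\le Q(x)+\epsilon/2$.

Next fix a prime $p>r^2$ with $1/(\sqrt p-1)\le\epsilon/2$. For
$t\in\mathbb{F}_p$, let $N_t$ be the symmetric $0/1$ matrix of the
relation $a_2+b_2=a_1b_1+t$ on pairs $a,b\in\mathbb{F}_p^2$. The
$(a,a')$ entry of $N_t^2$ is $p$ if $a=a'$, is $1$ if $a_1\ne a_1'$,
and is $0$ otherwise. So $N_t$ has norm $\sqrt p$ on the vectors
orthogonal to the constants. Its entries with $a_1=b_1$ form a
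permutation matrix. Deleting them leaves a symmetric matrix $N_t'$ with
zero diagonal and row sums $p-1$, whose norm on those vectors is at
most $\sqrt p+1$. The matrices $N_t'$ have disjoint supports.

The graph $H''$ has vertex set $V(H')\times\mathbb{F}_p^2$. It joins
$(w,a)$ to $(w',b)$ if $N_t'(a,b)=1$ for some $0\le t<A'_{ww'}$. It is
simple and regular of degree $\Delta=r^2(p-1)$. Given a clustering of
$H''$, let $x'_w$ be the distribution of the cluster of $(w,a)$ for
uniform $a$. The penalty is again unchanged. For fixed $w,w',t$, the
fraction of the corresponding edges that lie inside clusters differs
from $\langle x'_w,x'_{w'}\rangle$ by at most
$(\sqrt p+1)/(p-1)\le\epsilon/2$. The modularity of the clustering is
therefore at most $Q(x')+\epsilon/2\le Q(x)+\epsilon$, and Lemma
\ref{lem:round}(ii) gives the upper bound.

For the lower bound, a random edge of $H''$ projects to a pair with law
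$W$. Hence every clustering of $H$ lifts to a clustering of $H''$ with
the same modularity.
\end{proof}

\begin{lemma}\label{lem:gadget}
Among the clusterings of $T(G)$ that put the three terminals in
distinct clusters, the largest fraction of the edge weight inside
clusters is $U=(14+\mc(G))/30$. It is attained with three clusters.
\end{lemma}
\begin{proof}
Suppose a vertex that meets $j$ path edges is with neither terminal on
its list. Moving it to one of them gains $j$ on a terminal edge and
loses at most $j$ on path edges. So we may assume that every
non-terminal vertex is with a terminal on its list. The terminal edges
then contribute exactly $12m$.

On a path $u,a,b,v$, the first edge is inside a cluster only if both
its ends choose terminal $2$, the second only if both choose $3$, and
the third only if both choose $1$. The best choice for $a$ and $b$
therefore keeps two edges if $u$ chooses $2$ and $v$ chooses $1$, and
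one edge otherwise. The two paths of an edge of $G$ contribute $3$ if
its ends choose differently, and $2$ if not. The optimum is
$12m+2m+\mc(G)m$, out of a total of $30m$.
\end{proof}

The next lemma is the core of the $\mathcal{NP}$-hardness proof.

\begin{lemma}\label{lem:anchor}
For every $G$ and $k$,
$$
\frac{74+\mc(G)}{90}-\frac1k\ \le\ Q^*(H_k(G))\ \le\ \frac{74+\mc(G)}{90}.
$$
\end{lemma}

\noindent{\bf Intuition Behind the Proof.} {\em The penalty is a weak
and global force. With few anchors it rewards vertices for leaving all
of them. With many anchors it does little to keep a given pair apart,
since merging two costs only about $1/k^2$. We use many anchors and
spread the instance evenly over all triples. The gain from merging
anchors is then quadratic in the sizes of the merged groups, just as
the penalty is, and the loops make the penalty the larger of the two.}

\begin{proof}
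Note that $(74+\mc(G))/90=2/3+U/3$. For the lower bound, form one
cluster for each anchor, and use the same optimal three-cluster
solution from Lemma \ref{lem:gadget} in every copy. The coverage is at
least $2/3+U/3$. By symmetry each cluster has volume $1/k$, so the
penalty is $1/k$.

For the upper bound, take any clustering. Let $p_C$ be the fraction of
the anchors that lie in cluster $C$, and let $c=\sum_Cp_C^2$. At most a
fraction $3c$ of the triples have two entries in the same cluster.
Lemma \ref{lem:gadget} applies to the copies on all other triples.
Since $U\ge 14/30$, the coverage is at most
$$
\frac23+\frac13\big(U+3c(1-U)\big)\ \le\ \frac23+\frac U3+\frac{8}{15}c .
$$
Each cluster has $d(C)\ge\frac45p_C$, so the penalty is at least
$\frac{16}{25}c\ge\frac{8}{15}c$.
\end{proof}

We turn to the reduction from SSEH.

\begin{lemma}\label{lem:sse}
Assume SSEH. For every rational $\rho\in(0,1)$ and every $\epsilon>0$,
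it is $\mathcal{NP}$-hard to distinguish, among weighted graphs with
$\sigma(H)\le\epsilon$, the case $Q^*(H)\ge\rho/(2-\rho)-2\epsilon$
from the case $Q^*(H)\le s(\rho)+5\epsilon$.
\end{lemma}
\begin{proof}
We may take $\epsilon=1/k$ for an integer $k\ge2$. Put
$\gamma=\epsilon/k$ and $\beta=\gamma^2$, and take $\tau,\ell$ from
Theorem \ref{thm:moo}. Choose an integer $K$ large and a rational $\xi$
small in terms of $\rho$ and $\epsilon$, with $e^{-K}\le\epsilon$, and
let $q=k(K+1)$. Choose $\eta$ small in terms of all of these. Let
$\delta$ be given by SSEH and put $R=\lceil K/(\beta\delta)\rceil$.

Given an instance $G$, let $H$ be its multiset graph. We may assume
that $n$ is large. The empty multiset has volume
$(1-\beta)^R\le e^{-K}$, and every other multiset has volume at most
$R/n$. Thus $\sigma(H)\le\epsilon$.

\medskip\noindent\emph{The Yes case.} Label each multiset by the
smallest mark among its elements in $S\times[q]$, or by $\infty$ if
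there are none, and cluster by label. The label $\infty$ has volume at
most $e^{-K}$. Every other label has volume at most
$R\beta\delta/q\le\epsilon$. So the penalty is at most $\epsilon$.

For a random edge, let $N_1$ and $N_2$ count the elements of $Y|z$ and
$Y'|z'$ in $S\times[q]$. Let $N_0$ count the coordinates $i$ at which
$z_i=z_i'=1$, neither step is a jump, and $Y_i,Y_i'\in S\times[q]$.
Condition on everything except the marks. The $N_1+N_2$ elements carry
$N_1+N_2-N_0$ independent uniform marks, of which $N_0$ are shared by
the two multisets. The labels agree if a shared mark attains the
minimum. Hence the coverage is at least
$\E[N_0/(N_1+N_2-N_0)]$, with $0/0$ read as $0$.

The three counts are binomial, with variances at most $K+1$. The means
of $N_1$ and $N_2$ lie in $[K,K+1]$, and the mean of $N_0$ is at least
$\rho(1-2\xi)(1-2\eta)K$. By Chebyshev's inequality, the coverage is at
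least $\rho/(2-\rho)-\epsilon$ once $K$ is large and $\xi,\eta$ are
small.

\medskip\noindent\emph{The No case.} We first show that for every
$\Theta\ge1$ and every $\phi:V\to[0,1]$,
\begin{equation}\label{eq:small}
\E\phi\le\Theta\delta\quad\Longrightarrow\quad
\|P\phi\|^2\le4\Theta^2\eta\delta .
\end{equation}
The function $\psi=(\phi+P\phi)/(2\Theta)$ has values in $[0,1]$ and
mean at most $\delta$. Include each $v$ in a random set $S$
independently with probability $\psi(v)$. Then
$\E\langle1_S,P1_S\rangle\ge\langle\psi,P\psi\rangle$. We bring $S$ to
size $\delta n$ by adding or deleting vertices. In expectation at most
$\sqrt n$ vertices are deleted, and each deletion lowers the quadratic
form by at most $2/n$. So
$\langle\psi,P\psi\rangle\le\eta\delta+2/\sqrt n\le2\eta\delta$. On the
other hand, expanding $\langle\psi,P\psi\rangle$ and keeping only the
two cross terms shows that it is at least $\|P\phi\|^2/(2\Theta^2)$.
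This proves (\ref{eq:small}).

Now let $C$ be any vertex set of $H$, and let $\mu=d(C)$. Define
$$
F_Y(z)=1[\,Y|z\in C\,],\qquad f_X=\E[F_Y\mid X],\qquad
\mu_X=\E_zf_X(z).
$$
Then $W(C,C)=\E[f_X(z)f_X(z')]$ and $\E\mu_X=\mu$. We show that for
most $X$ the mean $\mu_X$ is close to $\mu$ and $f_X$ has small
influences.

Let $\tilde Y_i$ equal $Y_i$ if $z_i=1$, and a blank symbol otherwise.
For a mean-zero function $h$ of $X_i$, the conditional expectation
$\E[h\mid\tilde Y_i]$ vanishes on the blank, so its second moment is at
most $\beta\,\E h^2$. Thus $X_i$ and $\tilde Y_i$ have maximal
correlation at most $\sqrt\beta$. The pairs $(X_i,\tilde Y_i)$ are
independent, so the same bound holds for $X$ and $\tilde Y$
\cite{Wit}. As $F_Y(z)$ is a function of $\tilde Y$, it follows that
\begin{equation}\label{eq:var}
\E(\mu_X-\mu)^2\le\beta=\gamma^2 .
\end{equation}

Call $X$ \emph{bad} if $\Inf_i^\ell(f_X)>\tau$ for some $i$. Let
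$h_i(Y)$ indicate that $\Inf_i^\ell(F_Y)\ge\tau/2$. For every $Y$ we
have $\sum_ih_i(Y)\le2\ell/\tau$. Permuting the coordinates of $Y$
permutes the values $h_i(Y)$ in the same way, because $Y|z$ is a
multiset. By convexity, a bad $X$ has $\E[h_i(Y)\mid X]\ge\tau/2$ for
some $i$. Therefore
\begin{equation}\label{eq:bad}
\Pr\{X\mbox{ is bad}\}\le\frac{4R}{\tau^2}\,
\E\big[\E[h_1(Y)\mid X]^2\big].
\end{equation}

Fix $X_2,\dots,X_R$, and for $y\in\Omega$ let $\phi(y)$ be the
expectation of $h_1(y,Y_2,\dots,Y_R)$. Take $y$ uniform, and condition
on the set $I\subseteq\{2,\dots,R\}$ of coordinates that jump. The
coordinates in $I\cup\{1\}$ are then exchangeable, so $h_1$ has
conditional expectation at most $(2\ell/\tau)/(|I|+1)$. Since $|I|$ is
binomial with parameters $R-1$ and $\xi$, we have
$\E[1/(|I|+1)]\le1/(\xi R)\le\delta/\xi$. It follows that for every
mark $j$ the function $\phi(\cdot,j)$ has mean at most $\Theta\delta$,
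where $\Theta=2q\ell/(\tau\xi)$.

Given $X_1=(v,j)$, the expectation of $h_1(Y)$ is
$(1-\xi)(P\phi(\cdot,j))(v)+\xi\,\E\phi$. Mixing a function with its
mean does not increase its second moment. By (\ref{eq:small}), the
second moment over $X_1$ is thus at most $4\Theta^2\eta\delta$. Since
$R\delta\le K/\beta+1$, inequality (\ref{eq:bad}) gives
$$
\Pr\{X\mbox{ is bad}\}\le16\,\Theta^2\tau^{-2}(K/\beta+1)\,\eta\le\gamma
$$
by the choice of $\eta$.

Theorem \ref{thm:moo}, inequality (\ref{eq:var}) and the Lipschitz
property of $\Gamma_\rho$ now yield
$$
W(C,C)\le\E\,\Gamma_\rho(\mu_X)+2\gamma\le\Gamma_\rho(\mu)+4\gamma .
$$
So $W(C,C)-d(C)^2\le s(\rho)d(C)+4\gamma$ for every $C$. A clustering
with at most $k$ clusters therefore has modularity at most
$s(\rho)+4\epsilon$, and Lemma \ref{lem:round}(i) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:num}
We have $s(12/13)\le0.637$. Moreover,
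$1-s(1-\epsilon)=\Omega(\sqrt{\epsilon\log(1/\epsilon)})$ as
$\epsilon\to0$.
\end{lemma}
\begin{proof}
By definition, $1-s(\rho)=\inf_\mu\,(\mu+b_\rho(\mu)/\mu)$. By
concavity, $b_\rho(\mu)/\mu$ is nonincreasing in $\mu$.

Let $\rho=12/13$, so that $a=1/5$. We must show that
$b_\rho(\mu)\ge p(\mu)$, where $p(\mu)=0.363\mu-\mu^2$. Put
$\theta=\arctan a$. Jensen's inequality, applied in (\ref{eq:owen})
with the density $1/(\theta(1+y^2))$, gives
$$
b_\rho(\mu)\ge\frac\theta\pi\,e^{-at^2/(2\theta)}\ge0.0628\,e^{-0.5066t^2}.
$$
This yields the following values, with $\mu$ rounded to five places.
$$
\begin{array}{c|ccccc}
t&2.1&1.7&1.5&1.3&1.1\\ \hline
\mu&0.01786&0.04457&0.06681&0.09680&0.13567\\
b_\rho(\mu)\ge&0.00672&0.01452&0.02008&0.02667&0.03402\\
p(\mu)\le&0.00617&0.01420&0.01979&0.02577&0.03085
\end{array}
$$
Up to the first value of $\mu$ we have $b_\rho(\mu)/\mu>0.363$. Between
two consecutive values at distance $h$, the function $b_\rho$ lies
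above its chord, and $p$ exceeds its own chord by at most $h^2/4$. The
four values of $h^2/4$ are below $0.00018$, $0.00013$, $0.00023$ and
$0.00038$. Each is smaller than $b_\rho-p$ at both ends of its
interval. From the last value up to $1/2$ we have
$b_\rho\ge0.034>\max p$, and beyond $1/2$ we have $p<0$.

Now let $\rho=1-\epsilon$, so that $a=\Theta(\sqrt\epsilon)$. For
$\mu\ge\sqrt a$, the term $\mu$ alone is large enough. At $\mu=\sqrt a$
we have $t=\Theta(\sqrt{\log(1/\epsilon)})$, $at\le1$ and
$\mu\le e^{-t^2/2}/t$. Then (\ref{eq:owen}) gives
$b_\rho(\mu)/\mu=\Omega(at)$, and this bound extends to all smaller
$\mu$ by monotonicity.
\end{proof}

The last lemma is the algorithm. It rests on a dichotomy between high
and low rank, in the spirit of \cite{ABS,BRS}. One case uses rounding
with several hyperplanes, as in \cite{CGW,KMM}, and the other uses
subspace enumeration.

\begin{lemma}\label{lem:alg}
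For every $\epsilon\in(0,1/2)$ there is a randomized algorithm, running
in time $2^{O(\epsilon^{-4}\log(1/\epsilon))}$ times a polynomial in
the input size, that returns a clustering of expected modularity at
least $Q^*(H)/(1+\pi)-\sigma(H)-5\epsilon$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(H)$ and $D=\mathrm{diag}(d)$. Consider the
following pair of dual semidefinite programs, both strictly feasible:
$$
\begin{array}{ll}
\max\ \sum_{u,v}W_{uv}Y_{uv}: &
Y\succeq0,\quad Y_{uu}\le1,\quad D^{1/2}YD^{1/2}\preceq\epsilon^2I;\\[4pt]
\min\ \sum_u\lambda_u+\epsilon^2\,\tr L: &
\lambda\ge0,\quad L\succeq0,\quad
W\preceq\mathrm{diag}(\lambda)+D^{1/2}LD^{1/2}.
\end{array}
$$
Compute a feasible $Y$, of value $\kappa\le1$, and a feasible
$(\lambda,L)$ of value at most $\kappa+\epsilon$. We obtain one
clustering from each and return the better of the two.

\medskip\noindent\emph{The first clustering.} The matrix
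$D^{1/2}YD^{1/2}$ has trace at most $1$ and norm at most $\epsilon^2$.
So $\sum_{u,v}d_ud_vY_{uv}^2\le\epsilon^2$, and hence
$\sum_{u,v}d_ud_v|Y_{uv}|\le\epsilon$. Raise the diagonal of $Y$ to
$1$, write the result as a Gram matrix of unit vectors, and split these
into four clusters with two independent random hyperplanes. Two vectors
with inner product $y=\sin\theta$, $|\theta|\le\pi/2$, stay together
with probability $(1/2+\theta/\pi)^2$, and
$$
\frac14+\frac y\pi\ \le\ \Big(\frac12+\frac\theta\pi\Big)^2\ \le\ \frac14+|y| .
$$
The left inequality says that $\sin\theta\le\theta+\theta^2/\pi$. This
is clear for $\theta\ge0$, and for $\theta<0$ it follows from
$\sin\theta\le\theta+|\theta|^3/6$ and $|\theta|\le6/\pi$. The right
inequality follows from $|\theta|\le\pi|y|/2$. The expected coverage is
therefore at least $1/4+\kappa/\pi$, and the expected penalty is at
most $1/4+\epsilon+\sigma$. The expected modularity is at least
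\begin{equation}\label{eq:first}
\kappa/\pi-\sigma-\epsilon .
\end{equation}

\noindent\emph{The second clustering.} Since
$\tr L\le2\epsilon^{-2}$, the matrix $L$ has $r\le2\epsilon^{-3}$
eigenvalues above $\epsilon$. Let $L_1$ be the corresponding part of
$L$, and write $D^{1/2}L_1D^{1/2}=Z^TZ$, where $Z$ has $r$ rows. With
$\Lambda=\mathrm{diag}(\lambda)+\epsilon D$ we have
$$
B\preceq W\preceq\Lambda+Z^TZ,\qquad\tr\,\Lambda\le\kappa+2\epsilon .
$$
Let $k=\lceil1/\epsilon\rceil$. View a fractional clustering $x$ with
$k$ clusters as a matrix with rows $x_u$, and define
$$
F(x)=Q(x)-\sum_u\Lambda_{uu}\|x_u\|^2 .
$$
Then $F(x)\le Q(x)$, and $\max F\ge Q^*-\kappa-3\epsilon$ by Lemma
\ref{lem:round}(i).

For each $r\times k$ matrix $w$, the quadratic function
$F(x)-\|Zx-w\|_F^2$ is concave, because $B-\Lambda-Z^TZ\preceq0$. It
can thus be maximized over fractional clusterings to accuracy
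$\epsilon$ in polynomial time. Every $x$ has
$\|Zx\|_F^2\le\|L\|\le2\epsilon^{-2}$. Let $w$ range over a
$\sqrt\epsilon$-net of this ball, which has
$2^{O(rk\log(1/\epsilon))}$ points. The best solution found satisfies
$F(x)\ge\max F-2\epsilon$. Rounding it by Lemma \ref{lem:round}(ii)
gives expected modularity at least
\begin{equation}\label{eq:second}
Q^*-\kappa-\sigma-5\epsilon .
\end{equation}
The lemma follows by averaging (\ref{eq:first}) and (\ref{eq:second})
with weights $\pi/(1+\pi)$ and $1/(1+\pi)$.
\end{proof}

We can now answer the question of \cite{DLT,KMM}.

\begin{theorem}\label{thm:np}
There is a constant $\Delta$ such that it is $\mathcal{NP}$-hard to
approximate modularity within additive error $1/2000$ on simple
unweighted $\Delta$-regular graphs.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:simple} to $H_k(G)$ with $\epsilon=1/k$. By Lemma
\ref{lem:anchor}, the optimum of the resulting graph is within $2/k$ of
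$(74+\mc(G))/90$. In the two cases of Theorem \ref{thm:hastad}, again
with $\epsilon=1/k$, the optima are therefore separated by a gap of at
least $1/1890-5/k$. For a large constant $k$ this exceeds $1/2000$. The
modularity of the clustering returned by an algorithm with that error
would then tell the two cases apart.
\end{proof}

\begin{theorem}\label{thm:sse}
Assume SSEH. On simple unweighted regular graphs of sufficiently large
constant degree, it is $\mathcal{NP}$-hard
\begin{enumerate}
\item to approximate modularity within additive error $0.22$;
\item to distinguish $Q^*\ge1-\epsilon$ from
$Q^*\le1-c\sqrt{\epsilon\log(1/\epsilon)}$, for each sufficiently small
fixed $\epsilon>0$, where $c>0$ is an absolute constant.
\end{enumerate}
The second bound is tight up to the value of $c$: for each such
$\epsilon$, on any graph with $Q^*\ge1-\epsilon$, expected modularity
$1-O(\sqrt{\epsilon\log(1/\epsilon)})$ can be reached in randomized
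polynomial time.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:simple}, \ref{lem:sse} and \ref{lem:num}, with
sufficiently small error parameters. For the first claim take
$\rho=12/13$, for which $\rho/(2-\rho)-s(\rho)\ge6/7-0.637>0.22$. For
the second take a rational $\rho\in[1-\epsilon/4,1-\epsilon/5]$, for
which $\rho/(2-\rho)\ge1-\epsilon/2$.

For the algorithm, solve the relaxation of \cite{KMM}: maximize
$\sum_{u,v}B_{uv}\rho_{uv}$, where
$\rho_{uv}=\langle y_u,y_v\rangle\ge0$ for unit vectors $y_u$. A
solution of value at least $1-2\epsilon$ has
$$
\sum_{u,v}W_{uv}(1-\rho_{uv})\le2\epsilon,\qquad
\sum_{u,v}d_ud_v\rho_{uv}\le2\epsilon .
$$
Let $t$ be the threshold with Gaussian tail $\epsilon$, so that
$t=O(\sqrt{\log(1/\epsilon)})$ and $e^{-t^2/2}=O(t\epsilon)$. Draw
independent standard Gaussian vectors $g_1,g_2,\dots$, and give $u$ the
first label $j$ with $\langle g_j,y_u\rangle>t$. On $n$ vertices this
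takes $O(\epsilon^{-1}\log n)$ draws in expectation.

Consider a pair with inner product $\rho$, and the first draw at which
either of them exceeds the threshold. The pair is separated with
probability at most $2b_\rho(\epsilon)/\epsilon$, which is
$O(t\sqrt{1-\rho})$ by (\ref{eq:owen}). It stays together with
probability at most $\Gamma_\rho(\epsilon)/\epsilon\le\epsilon+\rho$,
because Gaussians with correlation $\rho$ have maximal correlation
$\rho$. By Jensen's inequality the expected coverage is
$1-O(t\sqrt\epsilon)$. The expected penalty is at most $3\epsilon$.
\end{proof}

Theorem \ref{thm:np} also rules out a multiplicative approximation
scheme on bounded-degree graphs. An absolute constant factor is
nevertheless achievable there.

\begin{theorem}\label{thm:alg}
For every fixed $\epsilon>0$, expected modularity
$Q^*/(1+\pi)-\epsilon$ can be reached in randomized polynomial time on
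unweighted graphs with $m$ edges and maximum degree at most
$\epsilon m$. On unweighted graphs of maximum degree $\Delta$,
modularity has a randomized $4.15$-approximation running in time
$2^{\mathrm{poly}(\Delta)}\,\mathrm{poly}(m)$.
\end{theorem}
\begin{proof}
A graph of maximum degree $\Delta$ has $\sigma\le\Delta/(2m)$, so the
first claim is Lemma \ref{lem:alg} with parameter $\epsilon/10$.

For the second, let $c>0$ be a small absolute constant. If
$m\le\Delta^2/c$, use exhaustive search. Otherwise consider the
clustering whose clusters are the edges of a maximal matching and the
remaining single vertices. Its coverage is at least $1/(2\Delta)$ and
its penalty is at most $\Delta/m$, so $Q^*\ge1/(4\Delta)$. Lemma
\ref{lem:alg} with parameter $c/\Delta$ then gives expected modularity
at least $(1/(1+\pi)-24c)\,Q^*$. Since $1+\pi<4.15$, a small enough $c$
proves the claim.
\end{proof}

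\begin{thebibliography}{99}
\small

\bibitem{ABS} S. Arora, B. Barak and D. Steurer. Subexponential
algorithms for unique games and related problems. {\em FOCS}, 2010.

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding
semidefinite programming hierarchies via global correlation.
{\em FOCS}, 2011.

\bibitem{Brandes} U. Brandes, D. Delling, M. Gaertler, R. G\"orke,
M. Hoefer, Z. Nikoloski and D. Wagner. On modularity clustering.
{\em IEEE Trans. Knowl. Data Eng.} 20(2), 2008.

\bibitem{CGW} M. Charikar, V. Guruswami and A. Wirth. Clustering with
qualitative information. {\em J. Comput. Syst. Sci.} 71(3), 2005.

\bibitem{CST} P. Crescenzi, R. Silvestri and L. Trevisan. On weighted
vs unweighted versions of combinatorial optimization problems.
{\em Inf. Comput.} 167(1), 2001.

\bibitem{DJPSY} E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou,
P. D. Seymour and M. Yannakakis. The complexity of multiterminal cuts.
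{\em SIAM J. Comput.} 23(4), 1994.

\bibitem{DD} B. DasGupta and D. Desai. On the complexity of Newman's
community finding approach for biological and social networks.
{\em J. Comput. Syst. Sci.} 79(1), 2013.

\bibitem{DLT} T. N. Dinh, X. Li and M. T. Thai. Network clustering via
maximizing modularity: approximation algorithms and theoretical limits.
{\em ICDM}, 2015.

\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification.
{\em J. ACM} 54(3), 2007.

\bibitem{GM} D. Garc\'{\i}a-Soriano and A. Miyauchi. Hermite brings a
laptop: analyzing Frieze--Jerrum rounding yields improved
approximations for clustering problems. arXiv:2609.35453, 2026.

\bibitem{Hastad} J. H{\aa}stad. Some optimal inapproximability results.
{\em J. ACM} 48(4), 2001.

\bibitem{KMM} Y. Kawase, T. Matsui and A. Miyauchi. Additive
approximation algorithms for modularity maximization.
{\em J. Comput. Syst. Sci.} 117, 2021. Preliminary version in
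{\em ISAAC}, 2016.

\bibitem{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise
stability of functions with low influences: invariance and optimality.
{\em Ann. of Math.} 171(1), 2010.

\bibitem{NG} M. E. J. Newman and M. Girvan. Finding and evaluating
community structure in networks. {\em Phys. Rev. E} 69, 026113, 2004.

\bibitem{Owen} D. B. Owen. Tables for computing bivariate normal
probabilities. {\em Ann. Math. Statist.} 27(4), 1956.

\bibitem{RS} P. Raghavendra and D. Steurer. Graph expansion and the
unique games conjecture. {\em STOC}, 2010.

\bibitem{RST} P. Raghavendra, D. Steurer and M. Tulsiani. Reductions
between expansion problems. {\em CCC}, 2012.

\bibitem{RVW} O. Reingold, S. Vadhan and A. Wigderson. Entropy waves,
the zig-zag graph product, and new constant-degree expanders.
{\em Ann. of Math.} 155(1), 2002.

\bibitem{Tan} J. Tan. A note on the inapproximability of correlation
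clustering. {\em Inf. Process. Lett.} 108(5), 2008.

\bibitem{TSSW} L. Trevisan, G. B. Sorkin, M. Sudan and
D. P. Williamson. Gadgets, approximation, and linear programming.
{\em SIAM J. Comput.} 29(6), 2000.

\bibitem{Wit} H. S. Witsenhausen. On sequences of pairs of dependent
random variables. {\em SIAM J. Appl. Math.} 28(1), 1975.

\end{thebibliography}

\end{document}
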